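# AN INCREMENTAL GRADIENT-FREE METHOD WITH NEARLY OPTIMAL MESSAGE COMPLEXITY ON EVERY CONNECTED NETWORK IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many messages are needed to minimize the average of $m$ convex Lipschitz functions held by the agents of a known, connected, undirected network. Let $\Lambda(\epsilon)$ be the maximum over $j$ of $\sqrt j$ times the mean $j$-median cost of the network, when a fraction $\epsilon\sqrt j$ of the agents may be discarded. We propose an incremental method that reaches expected relative accuracy $O(\epsilon)$ in dimension $d$. In expectation it uses $O(d/\epsilon^2)$ function values and $O(\Lambda(\epsilon)\log^3m/\epsilon)$ hops of one token, which carries $O(\log m)$ vectors. Conversely, on every network, every randomized protocol with accuracy $c\epsilon$ needs $\Omega(\Lambda(\epsilon)/(\epsilon\log^{5/2}m))$ messages, even with subgradients and messages of unlimited size. This lower bound assumes $d\ge Cm\epsilon^{-4}\log(mQ)$, where $Q$ bounds the number of oracle calls. In this regime a ring needs about $m/\epsilon$ messages and a square grid about $\sqrt m/\epsilon$. For $\epsilon\le m^{-1/2}$ the grid is thus as good as the complete graph, up to logarithmic factors.

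*2020 Mathematics Subject Classification.* Primary: 90C25; Secondary: 90C56, 68W15.

*Key words and phrases.* Incremental method, gradient-free method, message complexity, $j$-median, convex optimization.

## 1. Introduction

Many estimation and learning tasks ask a network of $m$ agents to minimize the average of their private convex costs. When each transmission consumes energy or bandwidth, a basic measure of efficiency is the total number of messages sent over links. This paper asks how that number depends on the network. Throughout, $\epsilon$ is the accuracy relative to the product of the Lipschitz constant and the radius of the feasible set.

Existing methods are mostly of consensus type or of incremental type. For nonsmooth problems, consensus methods need $O(1/\epsilon)$ communication rounds [15, 19], and matching lower bounds are given in [2, 19]. A round may use every link, and these results describe the network by its spectrum or its diameter. In an incremental method a single estimate, the token, travels from agent to agent. Nedić and Bertsekas [18] analyzed cyclic and uniformly random orders. Random walks on general networks were studied in [14, 8, 11], and primal-dual token methods in [17, 13]. Their bounds involve mixing times, hitting times or spectral quantities. Woodworth and Srebro [21] showed that about $\min\{\epsilon^{-2},\sqrt m/\epsilon\}$ proximal oracle calls are necessary and sufficient when any component can be reached at unit cost, which corresponds to the complete graph. For discrete problems, Chattopadhyay, Radhakrishnan and Rudra [7] related total communication to median and Steiner tree costs. We know of no result that determines the message complexity of nonsmooth convex optimization on each given network.

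When the agents can only evaluate their costs, the number of function values matters as well. Li et al. [16] introduced incremental gradient-free methods for two networks, the ring and the complete graph. In our normalization their bounds are $O(d^2m/\epsilon^2)$ and $O(d^2/\epsilon^2)$ iterations, each with one hop and two values. Without network constraints $O(d/\epsilon^2)$ values suffice [9, 20]. This is optimal up to a logarithm for small $\epsilon$ and $d\ge\epsilon^{-2}$, even for a single function with exact values [22]. It is natural to ask how the token should move on other networks, and how much is lost by using only one token and only function values.

We show that in high dimension only logarithmic factors are lost, up to a constant factor in the accuracy. Section 2 formulates the problem and defines the network parameter $\Lambda(\epsilon)$. Section 3 gives a method with $O(d/\epsilon^2)$ expected values and $O(\Lambda(\epsilon)\log^3m/\epsilon)$ expected messages, in every dimension. Section 4 proves a nearly matching lower bound for all protocols, incremental or not, when $d$ is large compared with $m$, $1/\epsilon$ and the logarithm of the number of oracle calls. Section 5 evaluates $\Lambda$ for several networks, and Section 6 concludes. On a square grid, for example, routing the uniformly random order costs order $\sqrt m/\epsilon^2$ messages even with subgradients. Running the deterministic method of [21] over a spanning tree costs order $m/\epsilon$. Our method needs $O(\sqrt m\log^3m/\epsilon)$.

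Several ingredients are borrowed. Multipliers and proximal terms come from the method of multipliers [5]. Averaging iterates separately for each component is used in [10], and martingale corrections for primal-dual gaps in [1]. The hard functions of Section 4 are the chains of [2, 21], and the ball-growing argument goes back to [3]. What is new is the parameter $\Lambda$, the multiscale route with its analysis, and the matching placement of the chains in an arbitrary network.

## 2. Problem and smoothing

### 2.1. Problem

The agents $1,\dots,m$, with $m\ge2$, are the vertices of a connected undirected graph known to all of them. Its shortest-path distance is denoted by $\operatorname{dist}$. The problem is

$$F^*=\min_{x\in X}F(x),\qquad F(x)=\frac1m\sum_{i=1}^mf_i(x),\tag{1}$$

where only agent $i$ has access to $f_i$.

**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm. The set $X$ is closed, convex and contained in the ball of radius $R$ around a given point $x_1\in X$.*

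By rescaling we take $L=R=1$. In general all errors below are multiplied by $LR$. We fix a minimizer $x^*$ of (1). The letters $c,C$ denote positive absolute constants.

A *message* is one transmission over one edge. For the lower bound we use a generous model. A *schedule* is a list $(\sigma_1,\tau_1,\dots,\sigma_T,\tau_T,\sigma_{T+1})$ of agents in which $\sigma_t$ and $\tau_t$ are adjacent.

**Definition 2.1.** A *protocol with query budget $Q\ge1$* uses a shared random seed that is independent of the instance. For each seed and schedule it prescribes an execution of the following form.

- In step $t\le T$, agent $\sigma_t$ uses what it knows to make at most $Q$ adaptive oracle calls. A call at any $x\in\mathbb R^d$ returns $f_{\sigma_t}(x)$ and $\partial f_{\sigma_t}(x)$. The agent then sends everything it knows to $\tau_t$.
- In step $T+1$, agent $\sigma_{T+1}$ makes at most $Q$ calls and outputs a point of $X$.

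The schedule that is run may be any measurable function of the seed and the instance. The number of messages is $T$.

This model covers token, server and gossip schemes with adaptive routing. Simultaneous messages are listed one after another.

### 2.2. The network parameter

For an integer $j\ge1$ and $\delta\ge0$, the $j$-median cost with outliers (cf. [6]) is

$$\operatorname{med}(j,\delta)=\min_{1\le|Z|\le j,\ |O|\le\delta m}\ \frac1m\sum_{i\notin O}\operatorname{dist}(i,Z),$$

where $Z$ and $O$ are sets of agents. We define

$$\Lambda(\epsilon)=\max_{j\ge1}\ \sqrt j\,\operatorname{med}(j,\epsilon\sqrt j).\tag{2}$$

Only $j<\min\{m,\epsilon^{-2}\}$ can contribute. If $\epsilon<m^{-3/2}$, no outlier is allowed for such $j$, and $\Lambda(\epsilon)=\Lambda(0)$.

### 2.3. Smoothing

For $\mu>0$ let $\varphi_i(x)$ be the average of $f_i$ over the ball of radius $\mu$ around $x$.

**Lemma 2.2** ([12, 20]). *The function $\varphi_i$ is convex, differentiable and $1$-Lipschitz, and $f_i\le\varphi_i\le f_i+\mu$. If $e$ is uniform on the unit sphere, then*

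$$g_i(x,e)=\frac d{2\mu}\big(f_i(x+\mu e)-f_i(x-\mu e)\big)e$$

*satisfies $\mathbb E g_i(x,e)=\nabla\varphi_i(x)$ and $\mathbb E\|g_i(x,e)\|^2\le2d$.*

To see the constant $2$, note that $(f_i(x+\mu e)-f_i(x-\mu e))/(2\mu)$ is odd and $1$-Lipschitz in $e$. For $d\ge2$, the Poincaré inequality on the sphere bounds its second moment by $1/(d-1)$. The case $d=1$ is immediate.

## 3. Incremental gradient-free method with hierarchical order

In this section we construct a route, state the algorithm and analyze it. The token rarely moves between large regions and often moves between small ones. Multipliers attached to the regions correct the resulting bias.

Fix $0<\epsilon\le1/2$. Let $h\ge1$ be the least integer with $4^h\ge\min\{\sqrt m,1/\epsilon\}$. Then $h=O(\log m)$, $4^h\le4/\epsilon$ and $\operatorname{med}(16^h,\epsilon4^h)=0$. For $0\le\ell\le h$ choose $Z_\ell,O_\ell$ attaining $\operatorname{med}(16^\ell,\epsilon4^\ell)$.

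The functions of the agents in $O_0$ are ignored, although these agents still relay and store data. The other $m'\ge m/2$ agents are called *retained*. A retained agent is *released at level $\ell$* if it lies in $O_1\cup\dots\cup O_\ell$.

For retained $i$ put $\pi_h(i)=i$. For $\ell=h-1,\dots,0$, put $\pi_\ell(i)=i$ if $i$ is released at level $\ell$. Otherwise let $\pi_\ell(i)$ be the point of $Z_\ell$ nearest to $\pi_{\ell+1}(i)$, with a fixed rule for ties.

The *cells* of level $\ell$ are of two kinds. Each released agent forms a cell by itself. The other retained agents are divided into *groups* according to the value of $\pi_\ell$. There are at most $16^\ell$ groups; for $\ell=h$ this holds because every agent outside $O_h$ lies in $Z_h$. These partitions are nested, level $0$ has one cell, and the cells of level $h$ are singletons. We can therefore identify the retained agents with consecutive subintervals of $[0,1)$ of length $1/m'$, so that every cell is an interval.

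We next define a tree of intervals, called *nodes*. The root is $[0,1)$ and has level $0$. The children of a node $u$ of level $\ell-1<h$ are the nonempty intersections of its four quarters with the cells of level $\ell$. For a child $v$ of $u$ write $p_v=|v|/|u|$, where $|\cdot|$ is length. The *home* of a node of level $\ell$ is the common value of $\pi_\ell$ on it. A node is *tracked* if its cell is a group, and *untracked* otherwise.

In one *round* the token visits the root. To visit a node $u$ of level less than $h$, it takes the four quarters of $u$ in turn. In each quarter it draws a child $v$ with probability $4p_v$, independently of the past. It then walks along a shortest path to the home of $v$, visits $v$, and walks back. By induction, a node $v$ of level $\ell$ is visited at most once in a round, and this happens with probability $4^\ell|v|$.

**Lemma 3.1.** *At level $\ell$ there are at most $2\cdot16^\ell$ tracked nodes, and the untracked nodes have total length at most $3\epsilon4^\ell$. The expected number of messages in a round is at most $40h\Lambda(\epsilon)$.*

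*Proof.* Let $n_\ell$ be the number of tracked nodes of level $\ell$. The parent of a tracked node is tracked. So the left endpoint of a tracked node of level $\ell\ge1$ is the left endpoint either of a group, or of a quarter of a tracked node of level $\ell-1$. Hence $n_\ell\le16^\ell+4n_{\ell-1}$ with $n_0=1$, which gives the first claim. The untracked length is at most $2\epsilon(4+\dots+4^\ell)\le3\epsilon4^\ell$.

Let $D_\ell$ be the mean of $\operatorname{dist}(i,\pi_\ell(i))$ over the retained agents. If $i$ is not released at level $\ell<h$, the triangle inequality gives

$$\operatorname{dist}(i,\pi_\ell(i))\le2\operatorname{dist}(i,\pi_{\ell+1}(i))+\operatorname{dist}(i,Z_\ell).$$

Released agents contribute zero. Thus $D_\ell\le2D_{\ell+1}+2\cdot4^{-\ell}\Lambda(\epsilon)$. Since $D_h=0$, backward induction yields $4^\ell D_\ell\le4\Lambda(\epsilon)$. The expected length of the walks to and from the nodes of level $\ell$ is at most $2\cdot4^\ell(D_{\ell-1}+D_\ell)\le40\Lambda(\epsilon)$. Sum over $\ell=1,\dots,h$. □

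Let $B$ be the least multiple of $4^h$ with $B\ge16d/\epsilon$, and set

$$K=\lceil h^2/\epsilon\rceil,\qquad N=KB,\qquad\alpha=\frac{\epsilon}{16dh^2},\qquad\beta_\ell=16^{\ell-2},\qquad\mu=\epsilon.\tag{3}$$

The method runs $K$ rounds of $B$ steps each. A visit to a node of level $\ell$ occupies $B4^{-\ell}$ consecutive steps, called a *block of level $\ell$*. At step $t$, let $v_\ell(t)$ be the node of level $\ell$ being visited, and let $i_t$ be the agent containing $v_h(t)$.

For $\ell<h$, the *anchor* $a_t^\ell$ is the average of the iterates over the preceding block of level $\ell$, whichever node that block belonged to. In the first block $a_t^\ell=x_1$. We write $\bar a_k$ for the anchor of level $0$ in round $k$, and $\bar a_{K+1}$ for the average over the last round.

Each non-root node $v$ has a multiplier $y_v$, which stays zero if $v$ is untracked. Put $\bar y_u=\sum_{v\text{ child of }u}p_vy_v$ and

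$$q_t=\sum_{\ell=1}^h\big(y_{v_\ell(t)}-\bar y_{v_{\ell-1}(t)}\big),\qquad r_t=h\sum_{\ell=0}^{h-1}4^\ell(x_t-a_t^\ell).$$

For a node $v$ of level $\ell\ge1$ with parent $u$, the residual in round $k$ is

$$s_v^k=\frac1B\sum_{t\text{ in round }k:\ v_{\ell-1}(t)=u}\big(\mathbf 1\{v_\ell(t)=v\}-p_v\big)(x_t-a_t^{\ell-1}).\tag{4}$$

It is zero if $u$ is not visited. The hierarchical incremental gradient-free (HIGF) algorithm is as follows. Here $\Pi$ denotes Euclidean projection and $\mathbb B$ the unit ball centered at the origin.

---

**Algorithm HIGF**

**Initialization:** Set $t=1$ and all $y_v=0$. Place the token at the home of the root.

**Step 1:** For $k=1,\dots,K$, move the token through one round, with the following updates.

**Step 1.1:** On a visit to a node of level $h$, its agent repeats the following $B4^{-h}$ times. With probability $h^{-2}$ it draws a fresh direction $e$ and sets $\tilde g_t=h^2g_{i_t}(x_t,e)$. Otherwise it sets $\tilde g_t=0$. It then computes

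$$x_{t+1}=\Pi_X\big[x_t-\alpha(\tilde g_t+q_t+r_t)\big]\tag{5}$$

and increases $t$ by one.

**Step 1.2:** At the end of a visit to a node of level $\ell-1<h$, its home updates every tracked child $v$ by

$$y_v\leftarrow\Pi_{\mathbb B}\big[y_v+\beta_\ell s_v^k\big].\tag{6}$$

**Step 2:** Output $\bar x=\frac1K\sum_{k=1}^K\bar a_k$.

---

The token carries the iterate, the anchors, their running sums, the terms of $q_t$ and the output sum. These are $O(h)$ vectors. Each multiplier is stored at the home of the parent node.

Let $\mathbb E_k$ denote expectation given the history before round $k$. Let $y_v^k$ be the multiplier at the start of round $k$. Since a node is visited at most once per round, $y_v^k$ is the value used in $q_t$ during that round.

We will use the following centering identity. Suppose that the token has just arrived at a node $u$ of level $\ell-1$. Let $z$ and $\zeta_v$, for $v$ a child of $u$, be vectors determined by the history so far. Each child is drawn with probability $4p_v$, so the sum over this visit satisfies

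$$\mathbb E\Big[\sum_t\Big\langle\zeta_{v_\ell(t)}-\sum_vp_v\zeta_v,\ z\Big\rangle\ \Big|\ \text{history}\Big]=0.\tag{7}$$

For the root put $s_{\rm root}^k=\bar a_{k+1}-\bar a_k$. For every node define $S_v=\sum_{k=1}^K\mathbb E_ks_v^k$. Let $\Phi$ be the average of $\varphi_i$ over the retained agents. The next lemma shows that the vectors $S_v$ control the bias of the route.

**Lemma 3.2.** *We have*

$$K\,\mathbb E[\Phi(\bar x)-\Phi(x^*)]\le\frac1B\,\mathbb E\sum_{t=1}^N\langle\tilde g_t,x_t-x^*\rangle+\mathbb E\sum_v\|S_v\|.$$

*Proof.* Given the past, a round spends $B/m'$ steps at each retained agent in expectation. Define

$$z_i^k=\frac{m'}B\,\mathbb E_k\sum_{t\text{ in round }k}\mathbf 1\{i_t=i\}\,x_t.$$

Unbiasedness of $\tilde g_t$, convexity and Jensen's inequality give

$$\frac1B\mathbb E\sum_t\langle\tilde g_t,x_t-x^*\rangle\ge\mathbb E\sum_k\frac1{m'}\sum_i\varphi_i(z_i^k)-K\Phi(x^*).\tag{8}$$

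Put $w_i=\nabla\varphi_i(\bar x)$. By convexity and $\sum_k\bar a_k=K\bar x$,

$$\sum_k\frac1{m'}\sum_i\varphi_i(z_i^k)\ge K\Phi(\bar x)+\sum_k\frac1{m'}\sum_i\langle w_i,z_i^k-\bar a_k\rangle.\tag{9}$$

Regard $i\mapsto w_i$ as a step function on $[0,1)$, and let $W_v$ be its average over $v$. We claim that

$$\frac1{m'}\sum_i\langle w_i,z_i^k-\bar a_k\rangle=\sum_v\langle W_v,\mathbb E_ks_v^k\rangle.\tag{10}$$

First take any deterministic family $(w_i)$. The left side then equals $B^{-1}\mathbb E_k\sum_t\langle w_{i_t},x_t-\bar a_k\rangle$, with the sum over round $k$. Write

$$w_{i_t}=W_{\rm root}+\sum_{\ell=1}^h\big(W_{v_\ell(t)}-W_{v_{\ell-1}(t)}\big).$$

The first term contributes $\langle W_{\rm root},\mathbb E_ks^k_{\rm root}\rangle$. Since $W_u=\sum_vp_vW_v$, identity (7) lets us replace $\bar a_k$ by $a_t^{\ell-1}$ in the term of level $\ell$. By (4), that term then contributes the sum of $\langle W_v,\mathbb E_ks_v^k\rangle$ over the nodes of level $\ell$.

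This proves (10) for deterministic families. Both sides are linear forms on a finite-dimensional space, so their coefficients agree almost surely. Hence (10) also holds for the random family $w_i=\nabla\varphi_i(\bar x)$.

Since $\|W_v\|\le1$, the sum of (10) over $k$ is at least $-\sum_v\|S_v\|$. Combine this with (8) and (9). □

Define

$$V_\ell=\frac{4^\ell}B\,\mathbb E\sum_{t=1}^N\|x_t-a_t^\ell\|^2,\qquad V=\sum_{\ell=0}^{h-1}V_\ell.$$

**Lemma 3.3.** *We have*

$$\mathbb E\sum_v\|S_v\|\le\frac1B\,\mathbb E\sum_{t=1}^N\langle q_t,x_t-x^*\rangle+\frac{3h}8V+512h+3+96K\epsilon.$$

*Proof.* Orthogonality of martingale differences gives, for every node,

$$\mathbb E\|S_v\|\le\mathbb E\Big\|\sum_ks_v^k\Big\|+\Big(\mathbb E\sum_k\|s_v^k\|^2\Big)^{1/2}.\tag{11}$$

*The root.* Here $\sum_ks^k_{\rm root}=\bar a_{K+1}-x_1$ has norm at most $1$. By Jensen's inequality, $\mathbb E\sum_k\|s^k_{\rm root}\|^2\le V_0$. Hence

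$$\mathbb E\|S_{\rm root}\|\le1+\sqrt{V_0}\le3+V/8.\tag{12}$$

*Tracked nodes.* Let $v$ be tracked and of level $\ell\ge1$. By (6) and nonexpansiveness of the projection, every $y\in\mathbb B$ satisfies

$$\sum_k\langle y-y_v^k,s_v^k\rangle\le\frac1{2\beta_\ell}+\frac{\beta_\ell}2\sum_k\|s_v^k\|^2.$$

Maximize over $y$, insert the result in (11), and use $\sqrt A\le1/(2\beta_\ell)+\beta_\ell A/2$. This gives

$$\mathbb E\|S_v\|\le\mathbb E\sum_k\langle y_v^k,s_v^k\rangle+\frac1{\beta_\ell}+\beta_\ell\,\mathbb E\sum_k\|s_v^k\|^2.\tag{13}$$

The sum in (4) has at most $B4^{1-\ell}$ terms. Also $\sum_v(\mathbf 1\{v_\ell(t)=v\}-p_v)^2\le2$, where $v$ runs over the children of $v_{\ell-1}(t)$. By the Cauchy–Schwarz inequality,

$$\beta_\ell\,\mathbb E\sum_k\sum_{v\text{ of level }\ell}\|s_v^k\|^2\le2\beta_\ell16^{1-\ell}V_{\ell-1}=V_{\ell-1}/8.$$

Next, (4) and (7), with $\zeta_v=y_v^k$ and $z=a_t^{\ell-1}-x^*$, show that

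$$\mathbb E\sum_k\sum_{v\ne\rm root}\langle y_v^k,s_v^k\rangle=\frac1B\,\mathbb E\sum_t\langle q_t,x_t-x^*\rangle.$$

Summing (13) and counting the tracked nodes by Lemma 3.1, we obtain

$$\mathbb E\sum_{v\ne{\rm root},\ v\text{ tracked}}\|S_v\|\le\frac1B\,\mathbb E\sum_t\langle q_t,x_t-x^*\rangle+512h+V/8.\tag{14}$$

*Untracked nodes.* Fix $\ell\ge1$. Let $\omega_t$ be the sum of $|\mathbf 1\{v_\ell(t)=v\}-p_v|$ over the untracked children $v$ of $v_{\ell-1}(t)$. A round spends $B|v|$ steps in a node $v$ in expectation. So Lemma 3.1 gives $\mathbb E\sum_t\omega_t\le6N\epsilon4^\ell$. As $\omega_t\le2$, we have $\mathbb E\sum_t\omega_t^2\le12N\epsilon4^\ell$. Therefore

$$\begin{aligned}\mathbb E\sum_{v\text{ untracked of level }\ell}\|S_v\|&\le\frac1B\,\mathbb E\sum_t\omega_t\|x_t-a_t^{\ell-1}\|\\&\le\frac1B\,\mathbb E\sum_t\Big(\frac{h4^{\ell-1}}8\|x_t-a_t^{\ell-1}\|^2+\frac{2\omega_t^2}{h4^{\ell-1}}\Big)\\&\le\frac h8V_{\ell-1}+\frac{96K\epsilon}h.\end{aligned}$$

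Sum over $\ell$, add (12) and (14), and use $h\ge1$. □

We can now prove the first main result.

**Theorem 3.4.** *Let Assumption 1 hold with $L=R=1$, and let $0<\epsilon\le1/2$. On every connected network and in every dimension, the output of Algorithm HIGF satisfies*

$$\mathbb EF(\bar x)-F^*\le620\,\epsilon.$$

*The expected number of function values is at most $80d/\epsilon^2$. The expected number of messages is at most $80h^3\Lambda(\epsilon)/\epsilon$.*

*Proof.* We have $\mathbb E\|\tilde g_t\|^2\le2dh^2$ and $\|q_t\|\le2h$. By the Cauchy–Schwarz inequality,

$$\|r_t\|^2\le\frac{h^24^h}3\sum_{\ell<h}4^\ell\|x_t-a_t^\ell\|^2.$$

Expand $\|x_{t+1}-x^*\|^2$ using (5) and nonexpansiveness, and sum over $t$. This yields

$$\begin{aligned}\frac1B\,\mathbb E\sum_t\langle\tilde g_t+q_t+r_t,x_t-x^*\rangle&\le\frac1{2\alpha B}+\frac{3\alpha}{2B}\,\mathbb E\sum_t\big(\|\tilde g_t\|^2+\|q_t\|^2+\|r_t\|^2\big)\\&\le\frac1{2\alpha B}+9\alpha dh^2K+\frac{\alpha h^24^h}2V\\&\le2K\epsilon+\frac h8V.\end{aligned}\tag{15}$$

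The last step uses (3) and $\alpha h4^h\le1/4$.

For the proximal term we use

$$2\langle x_t-a_t^\ell,x_t-x^*\rangle=\|x_t-a_t^\ell\|^2+\|x_t-x^*\|^2-\|a_t^\ell-x^*\|^2.$$

Over a block of level $\ell$, the mean of $\|x_t-x^*\|^2$ is at least the squared distance from the next anchor to $x^*$. The last two terms therefore telescope, and their total is at least $-B4^{-\ell}\|x_1-x^*\|^2$. Consequently

$$\frac1B\,\mathbb E\sum_t\langle r_t,x_t-x^*\rangle\ge\frac h2V-\frac{h^2}2.\tag{16}$$

When we combine Lemmas 3.2 and 3.3 with (15) and (16), the terms in $V$ cancel. Since $K\epsilon\ge h^2$,

$$K\,\mathbb E[\Phi(\bar x)-\Phi(x^*)]\le98K\epsilon+h^2/2+512h+3\le614K\epsilon.$$

Removing the smoothing adds at most $\epsilon$ to the error. The ignored agents contribute an $\epsilon$-Lipschitz function to $F$, which adds at most $2\epsilon$. This proves the error bound.

Finally, $K\le2h^2/\epsilon$ and $B\le20d/\epsilon$. So the expected number of values is $2N/h^2\le80d/\epsilon^2$. The bound on messages follows from Lemma 3.1. □

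**Remark 1.** If subgradients are available, use one in place of $g_{i_t}(x_t,e)$, and replace $d$ by $1$ in $B$ and $\alpha$. The same proof, with $\varphi_i=f_i$ and $w_i\in\partial f_i(\bar x)$, gives the same error and message bounds with at most $40/\epsilon^2$ subgradients in expectation.

**Remark 2.** The sets $Z_\ell,O_\ell$ depend only on the network and on $\epsilon$, and they need not be optimal. Any sets of the permitted sizes will do, provided that $Z_h\cup O_h$ contains all agents. One then replaces $\Lambda(\epsilon)$ by the maximum over $\ell$ of $4^\ell$ times their cost.

## 4. Lower bound for arbitrary protocols

In this section we show that no protocol does much better in high dimension. We first extract from $\Lambda(\epsilon)$ many large sets of agents that are far apart. We then give them functions that force repeated exchanges. Put $\lambda=\lceil\log_2m\rceil+1$ and

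$$w(j,r)=\min_{1\le|Z|\le j}\frac1m\,\#\{i:\operatorname{dist}(i,Z)\ge r\}.$$

**Lemma 4.1.** *If $\epsilon>0$ and $\Lambda(\epsilon)>0$, there are integers $j,r\ge1$ such that $w=w(j,r)$ satisfies*

$$w>\frac{\epsilon\sqrt j}2,\qquad rw\sqrt j\ge\frac{\Lambda(\epsilon)}{17\lambda^{3/2}}.$$

*Proof.* Let $J$ attain the maximum in (2), and put $j=\max\{1,\lfloor J/\lambda\rfloor\}$. Then $J/(2\lambda)\le j\le J$. In this proof $r$ ranges over $1,2,4,\dots,2^{\lambda-1}$. At the last of these values $w(j,r)=0$.

We claim that some set $Z$ with $1\le|Z|\le J$ satisfies

$$\frac1m\#\{i:\operatorname{dist}(i,Z)\ge3r-2\}\le2w(j,r)\quad\text{for all these }r.\tag{17}$$

If $J\ge\lambda$, take the union of optimal sets for the $\lambda$ radii. If $J<\lambda$, then $j=1$. Let $z_r$ be an optimal center for radius $r$, let $r_0$ be the least radius with $w(1,r_0)<1/2$, and take $Z=\{z_{r_0}\}$. For $r<r_0$, (17) is trivial. For $r\ge r_0$, the balls of radius $r-1$ around $z_r$ and $z_{r_0}$ each contain more than half of the agents, so they meet. The first ball thus lies within distance $3r-3$ of $Z$, which proves (17).

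Let $r_*$ be the least radius with $2w(j,r_*)\le\epsilon\sqrt J$. Discard the agents at distance at least $3r_*-2$ from $Z$. Every remaining agent outside $Z$ has its distance in $[3r-2,6r-2)$ for some $r<r_*$. By (17),

$$\Lambda(\epsilon)/\sqrt J=\operatorname{med}(J,\epsilon\sqrt J)\le\sum_{r<r_*}12\,r\,w(j,r).$$

The radius of the largest term has both required properties, because $12\sqrt2<17$. □

**Lemma 4.2.** *Let $w=w(j,r)>0$, $\theta=w/(8j)$ and $\rho=r/(4\lambda)$. There are $j+1$ sets of at least $\theta m$ agents each, at pairwise distance at least $\rho$.*

*Proof.* Write $\mathcal B(i,s)$ for the set of agents within distance $s$ of $i$. Call $i$ heavy if $|\mathcal B(i,r/4)|\ge\theta m$. Take a maximal set $Z$ of heavy agents at pairwise distance at least $r$. If $|Z|>j$, their balls of radius $r/4$ are the required sets.

Otherwise, let $U$ be the set of agents at distance at least $r$ from every point of $Z$. It has at least $wm$ members, and none of them is heavy. Put $b=\lfloor\rho\rfloor$. While $U$ is nonempty, pick $i\in U$ and an integer $0\le l<\lambda$ with

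$$|U\cap\mathcal B(i,(l+1)b)|\le2\,|U\cap\mathcal B(i,lb)|.$$

Such an $l$ exists because $2^\lambda>m$. Declare $U\cap\mathcal B(i,lb)$ a cluster, and delete $\mathcal B(i,(l+1)b)$ from $U$.

The clusters are at pairwise distance at least $b+1>\rho$. Each has fewer than $\theta m$ agents, since $lb\le r/4$. Together they have at least $wm/2=4j\theta m$ agents. Merge them greedily into sets whose sizes lie in $[\theta m,2\theta m)$, leaving fewer than $\theta m$ agents unused. This produces at least $2j\ge j+1$ sets. □

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Consider any connected network with $m\ge2$ agents. Let $0<\epsilon\le1/2$, let $d\ge Cm\epsilon^{-4}\log(mQ)$, and let $X$ be the unit ball of $\mathbb R^d$. Suppose that a protocol with query budget $Q$ has expected error at most $\epsilon/2500$ for all convex $1$-Lipschitz $f_1,\dots,f_m$. Then on some such instance its expected number of messages is at least*

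$$\frac{\Lambda(\epsilon)}{1100\,\lambda^{5/2}\,\epsilon}.$$

*Proof.* We may assume $\Lambda(\epsilon)>0$. Take $j,r,w$ from Lemma 4.1 and $\theta,\rho$ from Lemma 4.2. Arrange $2n$ of the separated sets in pairs $(A_\nu,A'_\nu)$, $1\le\nu\le n$, where $n=\lfloor(j+1)/2\rfloor\in[j/2,j]$. Put

$$k=\Big\lceil\frac w{\epsilon\sqrt j}\Big\rceil\le\frac{2w}{\epsilon\sqrt j},\qquad T_0=\frac{nk\rho}4.$$

By Lemma 4.1,

$$\frac{T_0}2\ge\frac{rw\sqrt j}{64\lambda\epsilon}\ge\frac{\Lambda(\epsilon)}{1100\lambda^{5/2}\epsilon}.$$

Suppose, for a contradiction, that the expected number of messages is less than $T_0/2$ on every instance.

The *neighborhood* of one of the $2n$ sets consists of the agents at distance less than $\rho/2$ from it. These neighborhoods are disjoint. Each contains at least $\rho/2$ agents of a shortest path to another set. Hence $n\rho\le m$ and $T_0\le m/\epsilon$.

*The instance.* Let $\xi_{\nu,l}$, for $1\le\nu\le n$ and $0\le l\le k$, be a uniformly random orthonormal family. For $C$ large we have $n(k+1)\le d/2$. Put $b=(n(k+1))^{-1/2}$ and $\delta=b/(6k)$. The *links* of chain $\nu$ are

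$$\psi_{\nu,0}(x)=|b-\langle\xi_{\nu,0},x\rangle|,\qquad\psi_{\nu,l}(x)=\max\{0,|\langle\xi_{\nu,l-1}-\xi_{\nu,l},x\rangle|-2\delta\}\quad(1\le l\le k).$$

Every agent of $A_\nu$ owns the even links of chain $\nu$, and every agent of $A_\nu'$ owns the odd links. Let $H_i$ be the sum of the links owned by $i$, divided by $\sqrt{2(k+1)}$. The links of one agent involve mutually orthogonal directions, so $H_i$ is $1$-Lipschitz. Set

$$f_i(x)=\max\{H_i(x)/2,\ \|x\|-1\}.$$

This function is convex and $1$-Lipschitz, and it equals $H_i/2$ on $X$. Since $H_i(x)\le1+\|x\|$, it equals $\|x\|-1$ for $\|x\|>3$. All links vanish at the unit vector $b\sum\xi_{\nu,l}$, so $F^*=0$.

*Truncated executions.* Fix the seed and a schedule with $T<T_0$. Give each agent $i$ a counter $\kappa_\nu(i)$ for each chain, initially $-1$. The counters change in two ways.

- At the start of step $t$, if $i=\sigma_t$ owns link $\kappa_\nu(i)+1$ of chain $\nu$, that counter increases by one.
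- After the transmission, each counter of $\tau_t$ becomes the maximum of its own value and that of $\sigma_t$.

The counters depend only on the schedule. In the *truncated execution*, the oracle of the acting agent $i$ omits from $H_i$ all links with $l>\kappa_\nu(i)$.

By induction on the steps, everything that agent $i$ knows in the truncated execution is a function of the vectors $\xi_{\nu,l}$ with $l\le\kappa_\nu(i)$. Given these vectors, any other $\xi_{\nu,l}$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Let $x$ be a query or the output of this agent. For $l>\kappa_\nu(i)$, the standard bound for spherical caps gives

$$\mathbb P\big(\|x\|\le3\text{ and }|\langle\xi_{\nu,l},x\rangle|\ge\delta\big)\le2\exp(-d\delta^2/36).\tag{18}$$

There are at most $m^{2T_0+3}$ schedules with $T<T_0$. Each involves at most $(T_0+1)(Q+1)$ points, and there are $n(k+1)\le4m/\epsilon$ vectors. Moreover $\delta^{-2}\le72nk^3\le576\epsilon^{-3}$. Let $\mathcal G$ be the event that none of the events in (18) occurs, for any of these schedules. For $C$ large, a union bound gives $\mathbb P(\mathcal G)\ge3/4$.

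On $\mathcal G$, the true and truncated executions coincide for all these schedules. Indeed, after its counter has been updated, the acting agent does not own link $\kappa_\nu(i)+1$. Each omitted link therefore involves two vectors whose indices exceed $\kappa_\nu(i)$. Such a link vanishes near every query of norm at most $3$. Near a query of larger norm, both versions of $f_i$ equal $\|x\|-1$. The answers thus agree, by induction on the calls.

*Counting messages.* Call chain $\nu$ *finished* if the output agent ends with $\kappa_\nu=k$. Tracing this counter backward gives a walk, made of messages in increasing time order, that visits owners of the links $0,1,\dots,k$ in turn. The walk crosses $k$ times between $A_\nu$ and $A'_\nu$. Each crossing contains at least $\rho/2$ messages sent from the neighborhood of the set where it starts. Since the neighborhoods are disjoint, every finished chain accounts for at least $k\rho/2$ messages of its own. So if $T<T_0$, more than $n/2$ chains are unfinished.

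*The error.* By Markov's inequality, the schedule actually run has $T<T_0$ with probability at least $1/2$. With probability at least $1/4$, this and $\mathcal G$ both occur. In that case the output $\hat x$ satisfies $|\langle\xi_{\nu,k},\hat x\rangle|<\delta$ for every unfinished chain. The triangle inequality then gives

$$\sum_{l=0}^k\psi_{\nu,l}(\hat x)\ge b-(2k+1)\delta\ge b/2.$$

Every link has at least $\theta m$ owners, so

$$F(\hat x)\ge\frac n2\cdot\frac{\theta}{2\sqrt{2(k+1)}}\cdot\frac b2\ge\frac{\theta\sqrt n}{23k}.$$

Since $\theta\sqrt n\ge w/(12\sqrt j)$, the expected error on the random instance is at least

$$\frac{\theta\sqrt n}{92k}\ge\frac{\epsilon}{2208}>\frac{\epsilon}{2500}.$$

This is the desired contradiction. □

Let $M_d(\epsilon)$ be the infimum of the worst-case expected number of messages, over protocols with query budget $d^2$ that guarantee expected error $\epsilon$ on the unit ball. Algorithm HIGF makes at most $2N\le80dh^2/\epsilon^2$ calls in total, so it respects this budget for large $d$. Theorems 3.4 and 4.3 now give the following.

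**Corollary 4.4.** *For every connected network with $m\ge2$, every $0<\epsilon\le1/2$ and all $d$ sufficiently large in terms of $m$ and $\epsilon$,*

$$\frac{c\,M_d(620\epsilon)}{\log^3m}\le\frac{\Lambda(\epsilon)}{\epsilon}\le C\log^{5/2}m\cdot M_d(\epsilon/2500).$$

*In particular, if $\epsilon<m^{-3/2}/2500$ and $d$ is sufficiently large, then*

$$\frac{c\,\Lambda(0)}{\epsilon\log^{5/2}m}\le M_d(\epsilon)\le\frac{C\,\Lambda(0)\log^3m}{\epsilon},\qquad\Lambda(0)=\max_j\sqrt j\,\operatorname{med}(j,0).$$

## 5. Examples

In this section we evaluate $\Lambda(\epsilon)$ for $m\ge4$ and $\epsilon\le1/2$. Two volume estimates suffice, in which $r\ge0$ is an integer.

- If every ball of radius $r$ has at least $m/j$ agents, then $\operatorname{med}(j,0)\le2r$. To see this, take the centers of a maximal family of disjoint balls of radius $r$.
- If every ball of radius $r$ has at most $m/(4j)$ agents, then $\operatorname{med}(j,1/2)\ge(r+1)/4$. Indeed, at least a quarter of the agents are neither covered nor discarded.

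Consider a grid with equal sides and fixed dimension $D$, or the ring with $D=1$. The first estimate gives $\operatorname{med}(j,\epsilon\sqrt j)=O((m/j)^{1/D})$. The second shows that this order is attained for $j\le\frac14\min\{m,\epsilon^{-2}\}$. On the complete graph the corresponding order is $1$.

The results are listed below. The last column gives the optimal number of messages in high dimension, up to factors polylogarithmic in $m$, for $\epsilon$ below an absolute constant.

| Network | Order of $\Lambda(\epsilon)$ | Messages |
|---|---|---|
| Ring or path | $m$ | $m/\epsilon$ |
| Square grid | $\sqrt m$ | $\sqrt m/\epsilon$ |
| Grid of fixed dimension $D\ge3$ | $m^{1/D}\min\{\sqrt m,1/\epsilon\}^{1-2/D}$ | $\min\{\sqrt m/\epsilon,\ m^{1/D}\epsilon^{-2+2/D}\}$ |
| Complete graph | $\min\{\sqrt m,1/\epsilon\}$ | $\min\{\sqrt m/\epsilon,\ \epsilon^{-2}\}$ |

The last row agrees with the proximal oracle complexity of [21]. More generally, suppose that every ball of radius $r$, up to the diameter, has at least $cr^2$ agents. The first estimate then gives $\Lambda(\epsilon)=O(\sqrt m)$. For $\epsilon\le m^{-1/2}$, quadratic volume growth is therefore enough to match the complete graph up to logarithmic factors.

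The diameter does not determine the answer. Let $m\ge16$, and delete from the square grid all horizontal edges except those of the bottom row. The resulting comb still has diameter of order $\sqrt m$, and $\operatorname{med}(j,0)=O(\min\{\sqrt m,m/j\})$. With $j=\lfloor\sqrt m/4\rfloor$ centers, at least three quarters of the teeth contain no center, so $\operatorname{med}(j,1/4)\ge c\sqrt m$. Hence $\Lambda(\epsilon)$ has order $m^{3/4}$ for $\epsilon\le m^{-1/4}/2$.

## 6. Conclusions

For nonsmooth convex optimization in high dimension, the number of messages needed on any connected undirected network is $\Lambda(\epsilon)/\epsilon$, up to factors polylogarithmic in $m$ and a constant factor in the accuracy. One token and $O(d/\epsilon^2)$ function values in expectation attain this bound. The method requires knowledge of the network, and it stores $O(\min\{m,\epsilon^{-2}\})$ multipliers in total. We have not determined the exact logarithmic factors, the complexity in low dimension, or the corresponding parameter for directed networks.
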